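# CONDITIONAL QUANTILE ANALYSIS WHEN FUNCTIONAL COVARIATES ARE SPARSELY OBSERVED AND OF UNKNOWN LAW: PROBIT MODELS ARE IDENTIFIABLE, LOGIT MODELS ARE NOT

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Conditional growth charts require quantiles of a response given a latent trajectory, yet the trajectories in a reference sample are seen only at a few random times and with error. We ask when these quantiles can be recovered in the model of Chen and Müller (2012), for a continuous response, smooth coefficients and a predictor law restricted only by moment conditions. The answer depends on the link. Seven visits per subject identify all conditional quantiles under the probit link, and a fixed number suffices whenever the link density has a rational logarithmic derivative. No finite number suffices if the link density is a Schwartz function that solves no linear differential equation with polynomial coefficients. This covers the logit and complementary log-log links; the counterexamples use unbounded predictors. For the probit link we construct an estimator with squared error $O(n^{-1/2})$ under smoothness, monotonicity and moment conditions. Under further boundedness, smoothness and eigenvalue conditions it attains the minimax rate for every number $m\ge7$ of visits, and this rate is that of functional linear mean regression.

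**KEY WORDS:** Conditional Distribution Function, Functional Data Analysis, Identifiability, Link Function, Minimax Rate, Score Matching, Sparse Longitudinal Data.

## 1. Introduction

A child's growth is best judged against its own history, which is the purpose of conditional reference charts (Cole, 1994; Wei and He, 2006). Chen and Müller (2012) treated this history as a latent function $X$ and modeled the conditional distribution function of a response $Y$ by a generalized functional linear model at each response level. Their model is a functional form of distribution regression (Foresi and Peracchi, 1995) and is related to conditional transformation models (Hothorn *et al.*, 2014). It was designed for longitudinal studies, which provide a handful of irregular and noisy measurements per subject. Their consistency theorem, however, is stated for the true principal component scores, and these cannot be recovered from a bounded number of visits.

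Later work has not, to our knowledge, settled whether the quantiles themselves can be recovered. The theory of functional linear quantile regression requires full or dense observation (Cardot *et al.*, 2005; Kato, 2012; Li *et al.*, 2022). Predictive distributions and nonlinear regression for sparse designs rely on Gaussian trajectories (Yao *et al.*, 2005; Gajardo *et al.*, 2021; Petrovich *et al.*, 2022), or on a linearity condition that yields index directions (Jiang *et al.*, 2014). Minimax rates from sparse to dense designs are known for the linear conditional mean (Yan and Yao, 2026), which involves only second moments of $X$. For quantiles this reduction is unavailable, and $m$ visits reveal at most the $m$-dimensional marginal laws of the process.

We show that the link decides the matter. Under the probit link, seven visits identify the conditional distribution without a model for the predictor or the measurement error. Under the regularity conditions of Section 5, it can be estimated at the optimal rate for the conditional mean. Under the logit link, which Chen and Müller used in their numerical work, there are for every $m$ models with smooth unbounded predictors that have different quantiles and identical laws for $m$ visits, even without measurement error. Two links that are commonly treated as interchangeable thus fall on opposite sides of identifiability.

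The closest analogue we know is in binary panel data with bounded covariates, where Chamberlain (2010) found that it is the logit link that is identified; see also Bonhomme (2012). Shirota (2026) studies identification under a fixed measurement budget for covariances of latent probabilities. Our estimator combines weighted score matching (Hyvärinen, 2007), corrected scores (Nakamura, 1990) and a minimax choice among pairwise comparisons (Baraud *et al.*, 2017). The counterexamples use a vector form of the reproducing formula of Calderón (1964) and a recursion borrowed from secret sharing (Benaloh and Leichter, 1990).

Section 2 describes the model and Section 3 the estimator. Identifiability is the subject of Section 4 and rates of convergence that of Section 5. Section 6 discusses limitations, and the proofs are in the Appendix.

## 2. Modeling Conditional Distributions With Sparsely Observed Covariates

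Let $X$ be a jointly measurable process with law $P$ and paths in a Borel set $\mathcal K\subset L^2[0,1]$, the domain of the chart. Write $z=(1,x)$ and $Z=(1,X)$, regarded as elements of $\mathbb R\times L^2[0,1]$. The inverse link $G$ is a known distribution function with a smooth positive density $g$. The model is

$$F_\theta(y\mid x)=P(Y\le y\mid X=x)=G\{W_\theta(y,x)\},\qquad W_\theta(y,x)=\beta_0(y)+\int_0^1\beta(y,t)x(t)\,dt=\langle\theta(y),z\rangle. \tag{1}$$

Here $\theta(y)=(\beta_0(y),\beta(y,\cdot))$ is a $C^3$ map from $\mathbb R$ to $\mathbb R\times C[0,1]$. For functions of $(y,x)$, primes denote derivatives in $y$, and $J_\theta=W_\theta'$. We call $\theta$ *admissible* if, for every $x\in\mathcal K$, $J_\theta(\cdot,x)>0$ and $W_\theta(\cdot,x)$ maps onto $\mathbb R$. The conditional density is then $f_\theta=g(W_\theta)J_\theta$, and $Q_\theta(\alpha\mid x)$ denotes the conditional quantile function.

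If $\mathcal K=L^2[0,1]$, as is natural for a Gaussian predictor with full support, then $J_\theta>0$ forces $\beta(y,\cdot)$ to be free of $y$. We call this the *constant slope* case. Smaller domains allow the slope to vary with $y$.

The data are $n$ independent copies of $(Y,T_1,U_1,\dots,T_m,U_m)$, where

$$U_l=X(T_l)+\varepsilon_l,\qquad 1\le l\le m. \tag{2}$$

The times $T_l$ are i.i.d. uniform on $[0,1]$. The errors $\varepsilon_l$ are i.i.d. with mean zero and unknown law. Times, errors and $(X,Y)$ are mutually independent.

A *specification* consists of an admissible $\theta$, a law $P$ on $\mathcal K$ and an error law. We say that *$m$ visits identify the model* if the following holds for every domain $\mathcal K$. Whenever two specifications with $E\|X\|^m<\infty$ give the same law of the data, $F_{\theta_1}(\cdot\mid x)=F_{\theta_2}(\cdot\mid x)$ for $(P_1+P_2)$-almost all $x$. This implies $\theta_1=\theta_2$ if the covariance operator of $X$ is injective.

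## 3. Estimating the Coefficient Function

Sparse data give access to polynomials in $X$. For $v=(v_0,v(\cdot))$, the variable $v_0+U_lv(T_l)$ has conditional mean $\langle v,Z\rangle$ given $(X,Y)$, and distinct visits are conditionally independent. Hence, for $d\le m$,

$$E\Big[\prod_{l=1}^d\{v_{l0}(Y)+U_lv_l(Y,T_l)\}\,\Big|\,X,Y\Big]=\prod_{l=1}^d\langle v_l(Y),Z\rangle. \tag{3}$$

The log likelihood of (1) is in general not a polynomial in $x$, so we look for a contrast that is.

Suppose that $g'/g=-p/q$ for polynomials $p$ and $q$, with $q>0$. Then $f_\theta'/f_\theta=A_\theta/B_\theta$, where

$$A_\theta=q(W_\theta)J_\theta'-p(W_\theta)J_\theta^2,\qquad B_\theta=q(W_\theta)J_\theta>0.$$

For admissible $\theta,\vartheta$ and a smooth weight $\chi(y)\ge0$, define

$$R=A_\theta B_\vartheta-A_\vartheta B_\theta,\qquad H_{\theta,\vartheta}=\chi R\,(A_\theta+A_\vartheta)+\{\chi R\,(B_\theta+B_\vartheta)\}'. \tag{4}$$

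Then $H_{\theta,\vartheta}=-H_{\vartheta,\theta}$. It is a polynomial in the linear forms $\langle\theta^{(i)}(y),z\rangle$ and $\langle\vartheta^{(i)}(y),z\rangle$, $0\le i\le3$, of degree at most

$$m_0=2\max(\deg p+2,\ \deg q+1)+\deg q+1. \tag{5}$$

If $\chi$ has compact support, integration by parts gives, for every $x\in\mathcal K$,

$$\int H_{\theta,\vartheta}f_\vartheta\,dy=\int\chi R\Big\{A_\theta+A_\vartheta-(B_\theta+B_\vartheta)\frac{A_\vartheta}{B_\vartheta}\Big\}f_\vartheta\,dy=\int\frac{\chi R^2}{B_\vartheta}f_\vartheta\,dy\ge0. \tag{6}$$

For estimation we take the probit link $G=\Phi$, with density $\varphi$, and $\chi\equiv1$. Then $A_\theta=J_\theta'-W_\theta J_\theta^2$, $B_\theta=J_\theta$ and $m_0=7$. Form seven disjoint groups of $\lfloor m/7\rfloor$ visits, and let $\hat Z^b(v)$ be the average of $v_0+U_lv(T_l)$ over group $b$.

After padding with factors $1=\langle(1,0),z\rangle$, each monomial of $H_{\theta,\vartheta}$ has the form $\prod_{b=1}^7\langle v_b(y),z\rangle$. Replace it by the average of $\prod_b\hat Z^{\pi(b)}(v_b(Y))$ over all permutations $\pi$ of the groups. Let $\hat H(\theta,\vartheta)$ be the sample mean of the resulting statistic. It is antisymmetric, and by (3) it is unbiased for $EH_{\theta,\vartheta}(Y,X)$.

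Given a class $\Theta$ of admissible functions, our estimator is any measurable $\hat\theta\in\Theta$ such that

$$\sup_{\vartheta\in\Theta}\hat H(\hat\theta,\vartheta)\le\inf_{\theta\in\Theta}\sup_{\vartheta\in\Theta}\hat H(\theta,\vartheta)+\frac1n. \tag{7}$$

For the class used below, restricting to a countable dense subset provides a measurable choice. The estimated quantiles $Q_{\hat\theta}(\alpha\mid x)$ do not cross on $\mathcal K$.

## 4. Identifiability

**Theorem 1.** *If $g'/g$ is a rational function, then $m_0$ visits identify model (1), with $m_0$ as in (5). In particular, seven visits suffice for the probit link and nine for the Cauchy and Student links. For the probit link, two visits suffice within the class of constant slope models.*

If the number of visits is random and independent of all other variables, it is enough that it reaches $m_0$ with positive probability.

Call $g$ *holonomic* if $\sum_{k=0}^d p_k(w)g^{(k)}(w)\equiv0$ for some polynomials $p_k$, not all zero. Theorem 1 covers equations of order one. The next result shows that, for Schwartz densities, an equation of some order is necessary.

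**Theorem 2.** *Let $g$ be a Schwartz function that is not holonomic, and let $m,\nu\ge1$. There exist $b_1,b_2\in C_c^\infty(0,1)$, constants $0<c_0<\sigma_0$ and laws $P_\phi$, $0\le\phi<2\pi$, with the following properties.*

*(a) The $P_\phi$ are carried by $\mathcal K=\{x:\langle b_1,x\rangle\ge\sigma_0\}$ and by one finite-dimensional space of smooth functions. They have finite $\nu$th moments, and $P_\phi\le2P_{\phi'}$ for all $\phi,\phi'$.*

*(b) If $X\sim P_\phi$ and*

$$P(Y\le y\mid X)=G\{c_0\cos(y+\phi)+\langle yb_1+b_2,X\rangle\}, \tag{8}$$

*then for all $t_1,\dots,t_m$ the law of $(Y,X(t_1),\dots,X(t_m))$ does not depend on $\phi$.*

The conditional distributions (8) differ at every $x\in\mathcal K$. Hence no finite number of visits identifies the model, and no estimator is consistent on this family. For a class containing the standard links, the two theorems give an exact criterion.

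**Corollary.** *Let $g$ be a Schwartz function with a meromorphic extension to $\mathbb C$ that has finitely many zeros. Then some finite number of visits identifies model (1) if and only if $g'/g$ is rational. In particular, no finite number does so for the logit, log-log or complementary log-log link.*

Theorem 1 uses all response levels jointly. Fitting each level separately cannot replace this, whatever the link.

**Proposition.** *For every $G$ and $m$ there exist a smooth function $b$ and laws $P_c$, indexed by $c$ near $0$ and supported on the same finite set of smooth functions, with the following property. If $X\sim P_c$ and $P(Y\le y_0\mid X)=G(c+\langle b,X\rangle)$, then for all $t_1,\dots,t_m$ the law of $(I(Y\le y_0),X(t_1),\dots,X(t_m))$ does not depend on $c$.*

## 5. Asymptotic Properties

Let $e_1=(1,0)$, and let $e_2,e_3,\dots$ be the cosine basis of $L^2[0,1]$ in its usual order. For $v=\sum_kv_ke_k$ and real $u$, put $\|v\|_u^2=\sum_kk^{2u}v_k^2$. Write $\theta_0$ for the true coefficient function. The loss of an estimate $\tilde F$ with quantile function $\tilde Q$ is

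$$\mathcal L(\tilde F)=\int\Big[\sup_{y\in\mathbb R}|\tilde F(y\mid x)-F_{\theta_0}(y\mid x)|^2+\int_0^1\{\tilde Q(\alpha\mid x)-Q_{\theta_0}(\alpha\mid x)\}^2d\alpha\Big]P(dx).$$

Fix $s>1/2$, an integer $r\ge4$ and $L\ge1$. We use the following conditions.

(A.1) The class $\Theta$ contains $\theta_0$. It consists of all $\theta$ that are $r$ times continuously differentiable in $\|\cdot\|_s$, with $\|\theta(0)\|_s\le L$, $\sup_y\|\theta^{(i)}(y)\|_s\le L$ for $1\le i\le r$, and $J_\theta\ge1/L$ on $\mathbb R\times\mathcal K$.

The estimator uses $\mathcal K,s,r$ and $L$. No parametric form is imposed in either argument of $\beta(y,t)$.

(A.2) $E\|X\|^{30}\le L$ and $E\varepsilon_1^2\le L$.

We have not tried to minimize the exponent 30. The remaining conditions serve only for the sharp rate.

(A.3) $\|X\|\le L$ almost surely, and the true slope satisfies $\sup_y\|\beta(y,\cdot)\|\le L$.

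This makes the tails of $Y$ comparable across subjects.

(A.4) For some $a>1/2$ and all $v$, $L^{-1}\|v\|_{-a}^2\le E\langle v,Z\rangle^2\le L\|v\|_{-a}^2$.

The eigenvalues thus decay like $k^{-2a}$. The scores may be dependent, and the estimator uses neither $a$ nor the eigenfunctions.

(A.5) $r>6(a+s)+1$.

With this much smoothness in $y$, the dependence on $y$ does not affect the rate.

**Theorem 3.** *Let $G=\Phi$ and $m\ge7$, and put*

$$\rho_{n,m}^2=\max\Big\{n^{-\frac{2a+2s}{2a+2s+1}},\ (nm)^{-\frac{2a+2s}{4a+2s+1}}\Big\}.$$

*(a) Under (A.1) and (A.2), $E\mathcal L(F_{\hat\theta})\le Cn^{-1/2}$.*

*(b) Under (A.1)–(A.5), $E\mathcal L(F_{\hat\theta})\le C\rho_{n,m}^2$.*

*(c) Suppose that $\mathcal K$ contains the unit ball and that $L$ exceeds a constant depending on $a$. Then every estimator $\tilde F$ has $E\mathcal L(\tilde F)\ge\rho_{n,m}^2/C$ for some specification satisfying (A.1)–(A.4).*

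*The constants depend only on $s,r,L$ and, in (b) and (c), on $a$. If $\Theta$ is restricted to constant slopes, all three statements hold for $m\ge2$, with two groups of visits in place of seven.*

The rate $\rho_{n,m}^2$ is the one found by Yan and Yao (2026) for the linear conditional mean. The families in Theorem 2, with $\nu=30$, satisfy (A.1) and (A.2) for large $L$. On the same class of coefficients and predictor laws, the minimax risk is therefore $O(n^{-1/2})$ for the probit link and bounded away from zero for the logit link.

## 6. Discussion

With sparse data, choosing a link is also choosing how much must be assumed about the predictor. The probit link needs no model for the law of $X$, while the logit link needs a restriction beyond any fixed number of moments. Qualitative conditions such as full support do not restore uniform consistency. Mixing each $P_\phi$ with weight $\eta$ of a fixed law on $\mathcal K$ changes the law of the sample by at most $n\eta$ in total variation, and $\eta$ can be arbitrarily small.

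Functional linear quantile regression does not avoid the difficulty. Let $X=\sum_{i=1}^{m+1}\tau_i\zeta_i$, where the $\zeta_i$ are orthonormal with disjoint supports and the $\tau_i$ are independent with characteristic functions vanishing outside $[-1/2,1/2]$. Let $Y=\sum_i\tau_i+e$, with $e$ independent of $X$. Any $m$ visits miss some $\tau_i$. The data therefore depend on the law of $e$ only through its characteristic function on $[-1/2,1/2]$, which in general does not determine its quantiles.

Several questions remain open. We do not claim that seven visits are necessary, and we do not decide the case of holonomic links with irrational $g'/g$. Theorem 2 makes no claim for predictors known to be bounded or to have independent scores. Finally, (7) is a nonconvex problem, for which we give no efficient algorithm.

## Appendix: Auxiliary results and proofs

Lemmas 1 and 2 are used for Theorem 2, and Lemmas 3 and 4 for Theorem 3. The constant $C$ may change from line to line. For functions of a real variable, $\hat h(u)=\int e^{-iuy}h(y)\,dy$.

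The first lemma splits a number into shares, any $m$ of which carry only polynomial information about it.

**Lemma 1.** *Let $N=3^m$. There is a signed kernel $K_m(h,d\xi)$ from $\mathbb R$ to $\mathbb R^N$, of total mass one and with $K_m(0,\cdot)=\delta_0$, such that:*

*(i) $K_m(h,\cdot)$ is carried by $\{\sum_j\xi_j=h,\ |\xi|\le C(1+|h|)\}$, and its total variation grows at most polynomially in $h$;*

*(ii) if $\Psi$ is a locally bounded Borel function of $d\le m$ coordinates, then $\int\Psi(\xi)K_m(h,d\xi)$ is a polynomial in $h$ of degree at most $d$.*

*Proof.* Let $\gamma$ be a smooth probability density with support in $[-1,1]$, and put $k_h=1_{[0,\infty)}-1_{[h,\infty)}-h\gamma$, so that $\int k_h=0$. Use $(\xi_1,\xi_3)$ as coordinates on the plane $\xi_1+\xi_2+\xi_3=h$, and define

$$K_1(h,\cdot)=\delta_{(0,h)}+(\partial_3-\partial_1)\{\gamma(\xi_1)k_h(\xi_3)\}=\delta_{(0,h)}+\gamma\otimes(\delta_0-\delta_h-h\gamma')-\gamma'\otimes k_h.$$

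This kernel has mass one, equals $\delta_0$ at $h=0$ and satisfies (i). The marginals of $\xi_1$ and $\xi_3$ are $\delta_0$ and $\delta_0-h\gamma'$. That of $\xi_2$ is $\delta_0$, because $\partial_3-\partial_1$ annihilates functions of $\xi_1+\xi_3$. This gives (ii) for $m=1$.

The integral of $\xi_1^i\xi_3^j$ is a polynomial in $h$ of degree at most $i+j$. Indeed, the first two terms contribute degree at most $j$, and the third contributes degree at most $j+1$ and vanishes if $i=0$. Hence $K_1$ maps polynomials of degree $d$ in $(\xi_1,\xi_2,\xi_3)$ to polynomials of degree at most $d$ in $h$.

Now set $K_m(h,\cdot)=\int K_1(h,d\eta)\bigotimes_{i=1}^3K_{m-1}(\eta_i,\cdot)$. All assertions except (ii) follow at once by induction. If the $d$ coordinates lie in one block $i$, the inner integral of $\Psi$ is a locally bounded function of $\eta_i$, whose $K_1$-integral is affine in $h$. Otherwise each block contains at most $m-1$ of them. By induction the inner integral is then a polynomial in each $\eta_i$, with degrees summing to at most $d$, and the preceding paragraph applies. ∎

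Fix a smooth even $\chi_0:\mathbb R\to[0,1]$ that equals $0$ for $|u|\le1/4$ and $1$ for $|u|\ge1/2$. For a real Schwartz function $\omega$ and $\sigma>0$, define $\omega_\sigma$ by $\hat\omega_\sigma(u)=\chi_0(\sigma u)\hat\omega(u)$.

**Lemma 2.** *Let $g$ be as in Theorem 2 and let $M\ge1$. There is $\sigma_0>0$ such that, for all $\omega$ and $\sigma$, some real function $\Omega(\lambda,w)$ vanishing for $\lambda\sigma<\sigma_0$ satisfies*

$$\int_0^\infty\!\!\int h(\lambda,w)\,\lambda g(\lambda y+w)\,\Omega(\lambda,w)\,dw\,\frac{d\lambda}{\lambda}=h(1,0)\,\omega_\sigma(y) \tag{9}$$

*for all $y$ and all polynomials $h$ of degree at most $M$. Moreover, for every $d$ there is a continuous Schwartz seminorm $[\cdot]_d$, not depending on $\sigma$, such that*

$$|\Omega(\lambda,w)|\le[\omega]_d\,\lambda^{-2M}(1+\lambda)^{-d}(1+|w|)^{-d}. \tag{10}$$

*Proof.* Put $g_k(w)=w^kg(w)$, so that $\hat g_k=i^k\hat g^{(k)}$. We claim that the functions $v^{-j}\hat g_k(v)$, $0\le j,k\le M$, are linearly independent on $(0,\infty)$. Otherwise a nonzero differential operator with polynomial coefficients annihilates $\hat g$ on $(0,\infty)$. Since $\hat g(-v)=\overline{\hat g(v)}$, another one does so on $(-\infty,0)$. Any two such operators have a nonzero common left multiple (Ore, 1933), which annihilates $\hat g$ on $\mathbb R$. Fourier inversion would then make $g$ holonomic.

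We can therefore choose $\psi_{jk}\in C_c^\infty(0,\infty)$ with

$$\int_0^\infty v^{j'-j}\hat g_k(v)\psi_{j'k'}(v)\,\frac{dv}v=\delta_{jj'}\delta_{kk'}.$$

Extend them by $\psi_{jk}(-v)=\overline{\psi_{jk}(v)}$. Their supports lie in a set $0<v_0\le|v|\le v_1$, and we take $\sigma_0=1/(4v_1)$. With $\omega_{\sigma,k}(y)=y^k\omega_\sigma(y)$, define $\Omega$ by

$$\int e^{ivw}\Omega(\lambda,w)\,dw=\sum_{j,k=0}^M\lambda^{-j}\psi_{jk}(v)\,\hat\omega_{\sigma,k}(\lambda v). \tag{11}$$

Then $\Omega$ is real and vanishes for $\lambda\sigma<\sigma_0$. We have $\hat\omega_{\sigma,k}(\lambda v)=(i/\lambda)^k\partial_v^k\{\chi_0(\sigma\lambda v)\hat\omega(\lambda v)\}$. On $v_0\le|v|\le v_1$, each $v$-derivative of $\chi_0(\sigma\lambda v)$ is bounded uniformly in $\sigma\lambda$, and each $v$-derivative of $\hat\omega(\lambda v)$ is at most a seminorm of $\omega$ times $(1+\lambda)^{-d}$. Fourier inversion of (11) and integration by parts give (10).

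For fixed $y$, every $h$ in (9) is a linear combination of the functions $\lambda^j(\lambda y+w)^k$, $0\le j,k\le M$. It thus suffices to show that

$$\int_0^\infty\!\!\int\lambda^{j+1}g_k(\lambda y+w)\,\Omega(\lambda,w)\,dw\,\frac{d\lambda}\lambda=\omega_{\sigma,k}(y).$$

Both sides are real, continuous and integrable in $y$. By (11) and the substitution $v=u/\lambda$, the Fourier transform of the left side at $u>0$ is

$$\sum_{j',k'}u^{j-j'}\hat\omega_{\sigma,k'}(u)\int_0^\infty v^{j'-j}\hat g_k(v)\psi_{j'k'}(v)\,\frac{dv}v=\hat\omega_{\sigma,k}(u).$$

Conjugation gives the same identity for $u<0$. ∎

For the next two lemmas, let $G=\Phi$ and assume (A.1) and (A.2). We drop the subscript $\theta$ and write subscript $0$ for $\theta_0$. Put $\delta=\theta-\theta_0$, $D=W-W_0$ and $R=AJ_0-A_0J$, and let $E_x$ denote expectation given $X=x$.

For fixed $x$, all these functions grow at most polynomially in $y$, while $f_0$ has Gaussian tails. Integration by parts therefore produces no boundary terms, and (6) holds with $\chi\equiv1$. Also $|Y|\le C\{1+\|X\|+|W_0(Y,X)|\}$, where $W_0(Y,X)$ is standard normal, so that

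$$E\{(1+|Y|)^{16}(1+\|X\|)^{14}\}\le C. \tag{12}$$

In particular $\hat H$ is integrable, and we can write

$$\hat H(\theta,\theta_0)=d^2(\theta)+\Delta(\theta),\qquad d^2(\theta)=E(R^2/J_0),\qquad E\Delta(\theta)=0.$$

Lemma 3 is a one-dimensional transport–information inequality, as in Otto and Villani (2000), in which we keep a derivative term.

**Lemma 3.** *For $\theta\in\Theta$, $E\{D^2+D'^2/(JJ_0)\}\le L^5d^2(\theta)$ and $\mathcal L(F_\theta)\le Cd^2(\theta)$.*

*Proof.* Let $\mathcal E=E_x\{D^2+D'^2/(JJ_0)\}$. Integration by parts gives $E_x(DW_0)=E_x(D'/J_0)$ and $E_x\{(D/J)A_0/J_0\}=-E_x\{(D/J)'\}$. Since $A/J=J'/J-WJ$,

$$-E_x\frac{DR}{J^2J_0}=E_x\Big\{\frac DJ\Big(\frac{A_0}{J_0}-\frac AJ\Big)\Big\}=E_x\Big(DW-\frac{D'}J\Big)=E_x\Big(D^2+\frac{D'}{J_0}-\frac{D'}J\Big)=\mathcal E.$$

By the Cauchy–Schwarz inequality, $\mathcal E\le E_x\{R^2/(J^4J_0^2)\}\le L^5E_x(R^2/J_0)$. This proves the first claim.

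Put $u=D'/J_0$. The Kullback–Leibler divergence is $E_x\log(f_0/f)=E_x\{D^2/2+u-\log(1+u)\}$, which is at most $\mathcal E$ because $u-\log(1+u)\le u^2/(1+u)$. Pinsker's inequality gives $\sup_y|F-F_0|^2\le\mathcal E/2$.

At $y=Q_0(\alpha\mid x)$ we have $D=W(y,x)-W(Q(\alpha\mid x),x)$, so $|Q-Q_0|\le L|D|$. Hence $\int_0^1(Q-Q_0)^2d\alpha\le L^2\mathcal E$. ∎

For $j\in\mathbb Z$, let $I_j=[j,j+1)$ and $\langle j\rangle=1+|j|$. Given positive weights $w_k=O(k^{2s})$ with $\sum_k1/w_k<\infty$, put $\|v\|_{j,w}^2=\sum_kw_k\|v_k\|_{H^4(I_j)}^2$ for $v(y)=\sum_kv_k(y)e_k$. Here $H^i(I_j)$ is the usual Sobolev space. Write $Z_k=\langle e_k,Z\rangle$.

**Lemma 4.** *There are random variables $\Xi_j\ge0$, not depending on $\theta$, such that $|\Delta(\theta)|\le\sum_j\langle j\rangle^6\,\Xi_j\,\|\delta\|_{j,w}$ for all $\theta\in\Theta$, and*

$$E\Xi_j^2\le\frac Cn\,E\Big[I(Y\in I_j)(1+\|X\|)^{12}\sum_k\frac{Z_k^2+(1+\|X\|)^2/m}{w_k}\Big]. \tag{13}$$

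*Proof.* Substitute $\theta=\theta_0+\delta$ in (4). By antisymmetry, the terms free of $\delta$ cancel. The replacement rule of Section 3 is symmetric and multilinear, so it commutes with this substitution. One subject's contribution to $\hat H(\theta,\theta_0)$ is therefore a fixed finite linear combination of products

$$\prod_{b=1}^7\hat Z^{\pi(b)}\big(v_b^{(i_b)}(Y)\big),\qquad v_1=\delta,\quad v_2,\dots,v_7\in\{\delta,\theta_0,e_1\},\quad i_b\le3.$$

On $\{Y\in I_j\}$, regard such a product as a random tensor of rank one applied to $v_1\otimes\dots\otimes v_7$. Use the Hilbert norm $\|\cdot\|_{j,w}$ for $v_1$. For the other factors use the same norm with weights $k^{2s}$; by (A.1) their norms are at most $C\langle j\rangle$.

Write $\hat Z_k^b=\hat Z^b(e_k)$. Point evaluations of derivatives up to order three are bounded on $H^4(I_j)$. The squared Hilbert–Schmidt norm of the tensor is thus at most

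$$C\,I(Y\in I_j)\sum_k\frac{(\hat Z_k^{\pi(1)})^2}{w_k}\,\prod_{b=2}^7\sum_kk^{-2s}(\hat Z_k^{\pi(b)})^2.$$

The groups are independent given $(X,Y)$. Since the cosine basis is uniformly bounded, $E\{(\hat Z_k^b)^2\mid X,Y\}\le Z_k^2+C(1+\|X\|)^2/m$. The centered mean of $n$ independent copies of the tensor therefore has expected squared norm bounded by the right side of (13). Take $\Xi_j$ to be a constant multiple of the sum of the norms of these finitely many centered means. ∎

### Proof of Theorem 1.

Let two specifications with coefficients $\theta_1,\theta_2$ give the same law for $m_0$ visits, and let $\chi$ have compact support. By (3) and the moment condition, $EH_{\theta_1,\theta_2}(Y,X)$ is finite and has the same value under both. By (6) and antisymmetry,

$$-E_1(\chi R^2/B_{\theta_1})=E_2(\chi R^2/B_{\theta_2}),$$

so both sides vanish. As $\chi$ is arbitrary and the conditional densities are positive, $R(\cdot,x)\equiv0$ for $(P_1+P_2)$-almost all $x$. For such $x$, the probability densities $f_{\theta_1}(\cdot\mid x)$ and $f_{\theta_2}(\cdot\mid x)$ have the same logarithmic derivative, and hence coincide.

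The degrees $(\deg p,\deg q)$ are $(1,0)$ for the probit link and $(1,2)$ for the Cauchy and Student links. For the probit link with constant slopes, $B_\theta$ is free of $x$ and $A_\theta$ is affine in $x$, so $H_{\theta_1,\theta_2}$ has degree at most two. ∎

### Proof of Theorem 2.

*Step 1: the predictor space.* Take $N=3^m$, $M=2m$ and $\sigma_0$ from Lemma 2. Consider $N\times(m+2)$ matrices $x=(x_{ji})$, with columns numbered $0,\dots,m+1$. Let $\sigma(x)$ be the sum of column $0$ and $\mu(x)$ the sum of all other entries, and let $\mathcal X=\{x:\sigma(x)\ge\sigma_0\}$.

Identify $x$ with the function $\sum_{j,i}x_{ji}\zeta_{ji}$, where the $\zeta_{ji}\in C_c^\infty(0,1)$ are orthonormal with disjoint supports. Then $\sigma(x)=\langle b_1,x\rangle$ and $\mu(x)=\langle b_2,x\rangle$, with $b_1=\sum_j\zeta_{j0}$ and $b_2=\sum_j\sum_{i\ge1}\zeta_{ji}$. Each visit depends on at most one entry of $x$.

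For $0<c_0<\min(1,\sigma_0)$ and real $\phi$, let $f_\phi(y\mid x)$ be the density in (8). Put $f_*(y\mid x)=\sigma g(\sigma y+\mu)$. Then $f_\phi-f_*=\sigma\omega(\sigma y+\mu)$, where

$$\omega(w)=\frac d{dw}\Big[G\Big\{w+c_0\cos\Big(\frac{w-\mu}\sigma+\phi\Big)\Big\}-G(w)\Big].$$

Since $\sigma\ge\sigma_0$, every Schwartz seminorm of $\omega$ is at most $Cc_0$, uniformly in $x\in\mathcal X$ and $\phi$. Write

$$f_\phi(y\mid x)=f_*(y\mid x)+\sigma\omega_\sigma(\sigma y+\mu)+\ell_\phi(y\mid x). \tag{14}$$

Taking Fourier transforms in $y$, $\hat\ell_\phi=(1-\chi_0)(\hat f_\phi-\hat f_*)$. Thus $\ell_\phi(\cdot\mid x)$ is uniformly bounded in $L^1$, and $\hat\ell_\phi(u\mid x)=0$ for $|u|\ge1/2$. We will cancel the second term of (14) by changing the law of $x$, and then average the phase out of the third.

*Step 2: a signed kernel for the high frequencies.* Let $\Omega$ be given by (11) for the above $\omega$ and $\sigma$. Define $\Lambda_\phi(x,\cdot)$ as the image of the signed measure

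$$\Omega(\lambda,w)\,K_m(\lambda-1,d\xi)\,K_m(w,d\eta)\,dw\,d\lambda/\lambda$$

under the map that produces $x'$ from $x$ by adding $\sigma\xi$ to column $0$ and $\mu\xi+\eta$ to column $1$. The construction is explicit, measurable in $(x,\phi)$ and $2\pi$-periodic in $\phi$. We have $\sigma(x')=\lambda\sigma\ge\sigma_0$ and $\mu(x')=\lambda\mu+w$, so

$$f_*(y\mid x')=\sigma\lambda\,g\{\lambda(\sigma y+\mu)+w\}.$$

Let $\Psi$ be a bounded Borel function of at most $m$ rows. By Lemma 1, $h(\lambda,w)=\iint\Psi(x')K_m(\lambda-1,d\xi)K_m(w,d\eta)$ is a polynomial of degree at most $m$ in each variable, and $h(1,0)=\Psi(x)$. Therefore (9) gives

$$\int\Lambda_\phi(x,dx')\,\Psi(x')f_*(y\mid x')=\Psi(x)\,\sigma\omega_\sigma(\sigma y+\mu). \tag{15}$$

Taking $\Psi=1$ and integrating over $y$ shows that $\Lambda_\phi(x,\mathcal X)=0$.

*Step 3: positivity.* In the definition of $\Lambda_\phi$, replace $K_m$ by $|K_m|$ and $\Omega$ by

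$$C_dc_0\,\lambda^{-2M}(1+\lambda)^{-d}(1+|w|)^{-d}\,I(\lambda\sigma\ge\sigma_0).$$

By (10), this gives a positive kernel $\Lambda$ on $\mathcal X$ with $|\Lambda_\phi|\le\Lambda$ for all $\phi$. Let $V(x)=\sigma(x)^{2M+1}(1+|x|)^\nu$, which is bounded away from zero on $\mathcal X$. By Lemma 1(i),

$$V(x')\le C\lambda^{2M+1}(1+\lambda)^\nu(1+|w|)^\nu\,V(x).$$

Choose $d$ large enough to absorb these factors and the total variations of $K_m$. Then $\Lambda V\le Cc_0V$, and we fix $c_0$ so small that $\Lambda V\le V/8$.

Take $x_0\in\mathcal X$, and let $\Pi$ be the probability measure proportional to $\delta_{x_0}\sum_{k\ge0}(4\Lambda)^k$. Then $\int V\,d\Pi<\infty$ and $\Pi\Lambda\le\Pi/4$. Hence $\Pi_\phi=\Pi\sum_{k\ge0}(-\Lambda_\phi)^k$ converges in total variation and satisfies

$$\tfrac23\Pi\le\Pi_\phi\le\tfrac43\Pi,\qquad\Pi_\phi+\Pi_\phi\Lambda_\phi=\Pi.$$

Since $\Lambda_\phi(x,\mathcal X)=0$, $\Pi_\phi$ is a probability measure. By (14) and (15), for every bounded function $\Psi$ of at most $m$ rows,

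$$\int\Psi f_\phi(y\mid\cdot)\,d\Pi_\phi=\int\Psi f_*(y\mid\cdot)\,d\Pi+\int\Psi\,\ell_\phi(y\mid\cdot)\,d\Pi_\phi. \tag{16}$$

*Step 4: averaging the low frequencies.* For $\tau\in\mathbb R^{m+1}$, put $\bar\tau=\sum_i\tau_i$. Let $\tau x$ be the matrix obtained by subtracting $\tau_i$ times column $0$ from column $i$, for each $i\ge1$. This operation acts on each row separately, and

$$f_\phi(y+\bar\tau\mid\tau x)=f_{\phi+\bar\tau}(y\mid x). \tag{17}$$

Let the $\tau_i$ be independent with a Schwartz density $\kappa$ whose Fourier transform vanishes outside $[-1/2,1/2]$. The normalized square of a real Schwartz function with spectrum in $[-1/4,1/4]$ will do. Given $\tau$, draw $x$ from $\Pi_{\phi+\bar\tau}$, and let $P_\phi$ be the law of $X=\tau x$. Step 3 gives assertion (a).

Let $Y$ follow (8), and let $\Psi$ be a bounded function of at most $m$ entries. Then $x\mapsto\Psi(\tau x)$ depends on at most $m$ rows. By (16) and (17),

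$$E\{\Psi(X)e^{-iuY}\}=E\Big\{e^{-iu\bar\tau}\int\Psi(\tau x)\hat f_*(u\mid x)\,\Pi(dx)\Big\}+E\{e^{-iu\bar\tau}\,\Gamma(\tau,\phi+\bar\tau)\},$$

where $\Gamma(\tau,\psi)=\int\Psi(\tau x)\hat\ell_\psi(u\mid x)\,\Pi_\psi(dx)$ is bounded and $2\pi$-periodic in $\psi$. The first term is free of $\phi$, and the second vanishes for $|u|\ge1/2$.

Now let $|u|<1/2$. Some column $l\in\{1,\dots,m+1\}$ contains none of the entries used by $\Psi$, so $\Gamma(\tau,\psi)$ does not depend on $\tau_l$. Since $\hat\kappa(u+k)=0$ for every integer $k\ne0$, the $2\pi$-periodization of $\kappa(\tau_l)e^{-iu\tau_l}$ is constant. Integration over $\tau_l$ therefore replaces $\Gamma(\tau,\phi+\bar\tau)$ by its mean over a period, which is free of $\phi$. As $\Psi$ and $u$ are arbitrary, (b) follows. ∎

### Proof of the Corollary.

By Theorems 1 and 2, it suffices to show that a holonomic $g$ in this class has a rational logarithmic derivative. The poles of $g$ lie among the zeros of the leading coefficient of its equation, so there are finitely many. Gronwall's inequality along rays gives $|g(w)|\le\exp(C|w|^d)$ for some $d$ and all large complex $w$. By Hadamard's factorization theorem, $g$ is a rational function times the exponential of a polynomial, as required.

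The logistic density $1/\{4\cosh^2(w/2)\}$ and the density $\exp(w-e^w)$ are meromorphic Schwartz functions without zeros. Their logarithmic derivatives, $-\tanh(w/2)$ and $1-e^w$, are not rational. The log-log case follows by reflection. ∎

### Proof of the Proposition.

The functions $k^j$ and $k^jG(k)$, $0\le j\le m$, are linearly independent on $\mathbb Z$. Otherwise $G$ would agree, for large $|k|$, with a rational function having different finite limits at $\pm\infty$. They are therefore independent on $\{-N,\dots,N\}$ for some $N$. By continuity, for $c$ near $0$ there are positive probabilities $\pi_c(k)$ on this set, with $\pi_0$ uniform, such that $\sum_k\pi_c(k)k^j$ and $\sum_k\pi_c(k)k^jG(c+k)$ are free of $c$ for all $j\le m$.

Take smooth orthonormal functions $\zeta_1,\dots,\zeta_{2N}$ with disjoint supports, and put $b=\sum_j\zeta_j$. Draw $k$ from $\pi_c$, draw a uniformly random subset $S$ of size $N+k$, and let $X=\sum_{j\in S}\zeta_j-b/2$. Then $\langle b,X\rangle=k$. Given $k$, the probability of any inclusion pattern on at most $m$ indices is a polynomial in $k$ of degree at most $m$. The claim follows. ∎

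### Proof of Theorem 3.

By (7) and antisymmetry, $\hat H(\hat\theta,\theta_0)\le\sup_\theta\{-\hat H(\theta,\theta_0)\}+1/n$. Hence

$$\tfrac12d^2(\hat\theta)\le2\sup_{\theta\in\Theta}\big\{|\Delta(\theta)|-\tfrac12d^2(\theta)\big\}+\frac1n. \tag{18}$$

By Lemma 3, the upper bounds follow once we bound the expectation of the right side.

*(a)* Apply Lemma 4 with $w_k=k^{2s}$, for which $\|\delta\|_{j,w}\le C\langle j\rangle$. The Cauchy–Schwarz inequality, (12) and (13) give

$$E\sup_\theta|\Delta(\theta)|\le C\sum_j\langle j\rangle^7E\Xi_j\le C\Big(\sum_j\langle j\rangle^{16}E\Xi_j^2\Big)^{1/2}\le Cn^{-1/2}.$$

*(b)* Put $\rho=\rho_{n,m}$ and $k_0=\min\{n^{1/(2a+2s+1)},(nm)^{1/(4a+2s+1)}\}$. Then $\rho=k_0^{-(a+s)}$ and $(k_0+k_0^{2a+1}/m)/n\le2\rho^2$.

Let $\tau_1=3/(r-1)$, choose $\tau_2$ with $(2a+1)/(2a+2s)<\tau_2<1$, and set $\eta_i=2(a+s)\tau_i$. Then $\eta_1<1$ by (A.5), $2a+1<\eta_2<2a+2s$, and $\tau_1<\tau_2$. Use the weights

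$$w_k=k^{-2a}\sum_{i=1}^2(k/k_0)^{\eta_i}=\sum_{i=1}^2\rho^{2\tau_i}(k^{-2a})^{1-\tau_i}(k^{2s})^{\tau_i}.$$

Splitting the sum at $k_0$ gives $\sum_k(k^{-2a}+1/m)/w_k\le C(k_0+k_0^{2a+1}/m)$.

Let $\pi_j=\varphi(\beta_0(j))$, where $\beta_0$ is the true intercept. By (A.1) and (A.3), $1/L\le J,J_0\le C$ and $|W_0(y,X)-\beta_0(j)|\le C$ for $y\in I_j$. Also $|j|/L-C\le|\beta_0(j)|\le C\langle j\rangle$. Consequently $\pi_j\le Ce^{-j^2/C}$ and, almost surely,

$$\pi_je^{-C\langle j\rangle}\le f_0(y\mid X)\le\pi_je^{C\langle j\rangle},\qquad y\in I_j. \tag{19}$$

Since $EZ_k^2\le Lk^{-2a}$, the upper bound in (19) and (13) yield

$$E\Xi_j^2\le\pi_je^{C\langle j\rangle}\rho^2. \tag{20}$$

The lower bounds in (19) and (A.4), together with Lemma 3, yield

$$\epsilon_j^2:=\sum_kk^{-2a}\|\delta_k\|_{H^1(I_j)}^2\le L\,E\int_{I_j}(D^2+D'^2)\,dy\le\pi_j^{-1}e^{C\langle j\rangle}d^2(\theta). \tag{21}$$

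For $3/(r-1)\le\tau\le1$ we have the interpolation inequality $\|h\|_{H^4}\le C\|h\|_{H^1}^{1-\tau}\|h\|_{H^r}^{\tau}$ on unit intervals. By (A.1), $\sum_kk^{2s}\|\delta_k\|_{H^r(I_j)}^2\le C\langle j\rangle^2$. Hölder's inequality in $k$ therefore gives

$$\|\delta\|_{j,w}\le C\langle j\rangle\sum_{i=1}^2\rho^{\tau_i}\epsilon_j^{1-\tau_i}.$$

Insert (21) and use $\rho^\tau d^{1-\tau}\le\rho+d$. Lemma 4 then shows that, for all $\theta\in\Theta$,

$$|\Delta(\theta)|\le\Upsilon\{\rho+d(\theta)\},\qquad\Upsilon=\sum_{i=1}^2\sum_je^{C\langle j\rangle}\pi_j^{-(1-\tau_i)/2}\,\Xi_j.$$

By (20) and Minkowski's inequality, $(E\Upsilon^2)^{1/2}\le\rho\sum_{i,j}e^{C\langle j\rangle}\pi_j^{\tau_i/2}\le C\rho$. The supremum in (18) is at most $\Upsilon\rho+\Upsilon^2/2$, and $1/n\le\rho^2$. Hence $Ed^2(\hat\theta)\le C\rho^2$.

*(c)* Let $X=c\sum_{k\ge2}k^{-a}\xi_ke_k$, where the $\xi_k$ are independent random signs and $c$ is chosen so that $\|X\|=1$. Let the measurement errors be standard normal. With $k_1=\lceil k_0\rceil$, a small constant $c_1$ and signs $\epsilon_k$, put

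$$b_\epsilon=c_1k_1^{-s-1/2}\sum_{k_1<k\le2k_1}\epsilon_ke_k,\qquad\theta_\epsilon(y)=(y,-b_\epsilon).$$

These specifications satisfy (A.1)–(A.4), and $Y$ given $X$ is $N(\langle b_\epsilon,X\rangle,1)$.

Consider two sign vectors that differ only at $k$. Revealing $\xi_j$ for all $j\ne k$ can only increase the Hellinger distance. Given these signs and the visit times, one subject's data reduce to $\xi_k(\pm\mu_k,v)$ plus standard normal noise. Here $\mu_k=cc_1k_1^{-s-1/2}k^{-a}$ and $v=ck^{-a}(e_k(T_l))_{l\le m}$. Relative to the standard normal law, the two densities are

$$p_\pm(y,u)=e^{-(\mu_k^2+|v|^2)/2}\cosh(\pm\mu_ky+v^\top u).$$

By the addition formula for $\cosh$, their squared Hellinger distance is at most

$$\int\frac{(p_+-p_-)^2}{p_++p_-}=2\,\iota(\mu_k)\,\iota(|v|),\qquad\iota(t)=e^{-t^2/2}\int\sinh(tw)\tanh(tw)\varphi(w)\,dw.$$

The bound $|\tanh u|\le\min(1,|u|)$ gives $\iota(t)\le\min(1,t^2)$. By the definition of $k_0$, the squared Hellinger distance for $n$ subjects is therefore at most

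$$Cc_1^2\,n\,k_1^{-2a-2s-1}\min(1,mk_1^{-2a})\le Cc_1^2,$$

which is at most $1$ for small $c_1$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then says that, for some $\epsilon$, any estimator of the signs errs in a fixed positive fraction of the $k_1$ coordinates on average.

Given $\tilde F$, put $\tilde\mu_k=\int\xi_k\int_0^1\tilde Q(\alpha\mid x)\,d\alpha\,P(dx)$; if this is undefined, the loss is infinite. By the inequalities of Jensen and Bessel,

$$\mathcal L(\tilde F)\ge\sum_{k_1<k\le2k_1}(\tilde\mu_k-\epsilon_k\mu_k)^2.$$

Each wrong sign costs at least $\mu_k^2$. The maximal risk is therefore at least $k_1^{-2a-2s}/C$, which is of order $\rho^2$.

Finally, for constant slopes $H_{\theta,\vartheta}$ has degree at most two, so Lemma 4 and the proofs of (a) and (b) apply with two groups of visits. The specifications used in (c) already have constant slopes, and that argument holds for every $m$. ∎
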